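# Experimentation and Imitation: A Short Proof of Stochastic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

How can adaptive play keep leaving an equilibrium and yet converge to it in probability? Gale and Rosenthal showed that this happens in their base-case model of experimentation and imitation when the slope $B$ of the best-response line is sufficiently negative. Their proof rests on the theory of null-recurrent Harris chains. This paper gives elementary proofs of their three theorems about that model. Local instability comes from one supermartingale. Convergence in probability is proved separately, for every $B\le 0$, from an inequality of the form $q\le(1-c)q$. For $B\le0$ the argument also shows that the distance to equilibrium at date $t$ is $O(1/t)$ in probability.

## 1 Introduction

An agent who searches at random for a better action seldom finds one when his current action is nearly optimal. A population that follows him can therefore spend most of its time near an equilibrium that repels it. Gale and Rosenthal (1999), hereafter GR, established this for a quadratic game played by one experimenter and a representative imitator. Their main result has three parts, numbered here as in their June 1998 version.

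- *Stability in the large* (GR, Theorem 1). If $B<1$, play is almost surely absorbed in a compact set.
- *Instability in the small* (GR, Theorem 2). If $B$ is sufficiently negative and the experimenter does not start at the equilibrium action, play almost surely leaves a small neighborhood of the equilibrium.
- *Not too unstable* (GR, Theorem 6). If $B$ is sufficiently negative, play nevertheless converges to the equilibrium in probability, from every initial state.

Section 2 proves all three from the definition of the model. The first is easy, and its proof is essentially GR's. For the second, a one-period calculation replaces their embedded chain and stochastic dominance arguments.

The main simplification is in the third part. GR deduce it from the second by showing that the chain is irreducible, aperiodic, Feller, Harris recurrent and null, and then applying a limit theorem for infinite invariant measures. Here it follows from two estimates. Within about $m$ periods, the experimenter has a fixed chance of coming within about $1/m$ of zero. Once there, he has a fixed chance of not moving for $m$ periods. Since neither chance depends on $m$, a fixed fraction of any probability that remains away from the equilibrium can be brought arbitrarily close to it. Hence none remains.

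Section 3, which is not needed for the main result, obtains a rate of convergence for $B\le0$ and shows that the threshold for instability is exact. Earlier work is discussed in Section 4.

The model is as follows. Fix $B<1$ and $0<\lambda<1$. Let $\omega_1,\omega_2,\dots$ be independent and uniform on $[-1,1]$. The state $\Phi_t=(X_t,Y_t)$ lists the actions of the experimenter and the imitator, and
$$
Y_t=\lambda X_{t-1}+(1-\lambda)Y_{t-1},\qquad
X_t=\begin{cases}X_{t-1}+\omega_t&\text{if }|X_{t-1}+\omega_t-BY_t|\le|X_{t-1}-BY_t|,\\ X_{t-1}&\text{otherwise.}\end{cases}
$$
The first case is a *success* and the second a *failure*. The equilibrium is the origin.

Write $P_z$ and $E_z$ for the chain started at $z=(x,y)$, and put
$$
\gamma=1-\lambda,\qquad \beta=1-B,\qquad D=|x-y|,\qquad \|z\|=\max\{|x|,|y|\}.
$$
Let $\tau$ be the first exit time from $N(\eta)=(-\eta,\eta)\times(-2\eta,2\eta)$.

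From $z$ the imitator moves to $y'=\lambda x+\gamma y$. The better responses form the closed interval $I$ with endpoints $x$ and $2By'-x$, so a success has probability $\min\{\frac12,|x-By'|\}$. Also,
$$
x-By'=\beta x+B\gamma(x-y),\qquad |X_1-Y_1|\le\gamma D+|X_1-x|. \tag{1}
$$

## 2 The Base-Case Model

### 2.1 Stability in the Large

For $R\ge2/\lambda$, let $L=(1+|B|R)/\beta$ and
$$K_R=\{(x,y):|x-y|\le R,\ |x|\le L+1\}.$$
These are compact neighborhoods of the origin, and they cover the plane.

**Theorem 1** *Let $B<1$ and $R\ge2/\lambda$. From every initial state, $\Phi$ almost surely enters $K_R$. No sample path leaves $K_R$ after entering it.*

**Proof:** By (1), $|X_1-Y_1|\le\gamma D+1$. So $D$ falls by at least $1$ in each period spent outside the strip $\{D\le R\}$, and the strip is never left.

If $z$ is in the strip and $|x|\ge L$, then by (1) the number $x-By'$ has the sign of $x$ and modulus at least $1$. An experiment then succeeds exactly when it points toward zero. Since steps have length at most $1$, the set $K_R$ is never left. In the rest of the strip, $|X_t|$ never rises, and in each period it falls by at least $1/2$ with conditional probability $1/4$. Hence $K_R$ is almost surely reached. ■

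### 2.2 Instability in the Small

Let $B\le0$ and $a=1-2B$. On the diagonal near the origin, a success multiplies $x$ by a factor that is uniform on $[-a,1]$. The mean logarithm of its modulus has the sign of
$$\kappa=\frac12\int_{-a}^1\ln|v|\,dv=\frac12(a\ln a-a-1).$$
This expression is increasing in $a\ge1$ and vanishes at a single slope $B_0\approx-1.296$. Thus $\kappa>0$ exactly when $B<B_0$.

**Theorem 2** *Let $B<B_0$. For all sufficiently small $\eta>0$, $P_z(\tau<\infty)=1$ for every $z\in N(\eta)$ with $x\ne0$.*

Off the diagonal, the drift of $\ln|x|$ can be smaller by a multiple of $D$. Imitation reduces $D$ at a rate proportional to $D$, and this compensates for the loss. The following lemma gives both estimates. All lemmas are proved in the Appendix.

**Lemma 3** *Let $B\le0$, $8\beta\eta\le1$ and $z\in N(\eta)$. Then $I\subset[x-1,x+1]$ and*
$$E_z|X_1-Y_1|-D\le-\lambda D+\beta^2(|x|+D)^2. \tag{2}$$
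*If also $x\neq0$, then, with a constant $C_1\ge0$ depending only on $B$,*
$$E_z\ln|X_1|-\ln|x|\ge\kappa|x|-C_1D. \tag{3}$$

**Proof of Theorem 2:** Put $A=(C_1+\kappa)/\lambda$ and
$$U(z)=\ln(2/|x|)+AD.$$
On $N(\eta)$ we have $|x|+D\le4\eta$. So for small $\eta$, and $z\in N(\eta)$ with $x\neq0$, Lemma 3 gives
$$E_zU(\Phi_1)-U(z)\le-\kappa(|x|+D)+A\beta^2(|x|+D)^2\le-\tfrac\kappa2|x|.$$
Experiments have a density, so almost surely $X_t\ne0$ for all $t$. Also $U(\Phi_{t\wedge\tau})\ge0$, because $|X_{t\wedge\tau}|\le2$. Summing over periods,
$$E_zU(\Phi_{t\wedge\tau})+\frac\kappa2E_z\sum_{s<t\wedge\tau}|X_s|\le U(z).$$
By Fatou's lemma, both $\sum_{s<\tau}|X_s|$ and $\liminf_tU(\Phi_{t\wedge\tau})$ are almost surely finite. On $\{\tau=\infty\}$ these statements are incompatible: the first gives $X_t\to0$ and hence $U(\Phi_t)\to\infty$. ■

### 2.3 Long-Run Behavior

**Theorem 4** *Let $B\le0$. From every initial state, $\Phi_t\to0$ in probability. In particular, for every $\eta>0$, $\Pr[\Phi_t\in N(\eta)]>1-\eta$ for all sufficiently large $t$.*

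Fix $R$ so that the invariant set $K=K_R$ contains the initial state. Constants in this subsection depend only on $B$, $\lambda$ and $R$.

Let $T$ be the date of the first success. Starting from $z\in K$, the imitator's action at a date $1\le j\le T$ is $y_j=x+\gamma^j(y-x)$. Since $\gamma^j\le e^{-\lambda j}\le 1/(\lambda j)$,
$$|y_j-x|\le\frac{R}{\lambda j},\qquad |y_j|\le\|z\|. \tag{4}$$

The first lemma says that a small action is kept for a long time. The second bounds the time needed to find one.

**Lemma 5** *Let $B\le0$. There is $c_0\in(0,1]$ such that, for all $z\in K$ and $n\ge0$,*
$$P_z(T\le n)\le\beta n\|z\|,\qquad P_z(T>n)\ge c_0e^{-2\beta n|x|}.$$

**Lemma 6** *Let $B\le0$ and $\sigma=\min\{t\ge0:|X_t|\le\delta\}$. There is $C>0$ such that $E_z\sigma\le C/\delta$ for all $z\in K$ and $0<\delta\le\frac12$.*

**Proof of Theorem 4:**

*Step 1. There are $c\in(0,1)$ and $M$ such that, for all $z\in K$ and all integers $m\ge1$,*
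$$P_z(\|\Phi_m\|>M/m)\le\min\{1-c,\ \beta m\|z\|\}. \tag{5}$$

Take $c=\frac12c_0e^{-8\beta C}$ and $M=4C+2R/\lambda+(8C+1)\max_K\|z\|$. Note that $M\ge1$. If $m<8C$, the left side of (5) is zero.

If $m\ge8C$, put $\delta=4C/m$. Lemma 6 and Markov's inequality give $P_z(\sigma\le m/2)\ge\frac12$. By Lemma 5 and the strong Markov property, there is probability at least $c$ that $\sigma\le m/2$ and the next $m$ experiments all fail. On that event $|X_m|\le4C/m$, and $|Y_m-X_m|\le2R/(\lambda m)$ by (4). This gives the bound $1-c$.

The bound $\beta m\|z\|$ is trivial if $m\|z\|\ge1$, since $\beta\ge1$. Otherwise $\|z\|<M/m$, so by (4) the event in (5) requires $T\le m$, and Lemma 5 applies.

*Step 2. Inequality (5) implies convergence.*

Let $u_t(\delta)=\Pr[\|\Phi_t\|>\delta]$. For $t\ge m$, condition on $\Phi_{t-m}$ and use (5):
$$u_t(M/m)\le E\min\{1-c,\ \beta m\|\Phi_{t-m}\|\}=\int_0^{1-c}u_{t-m}\Big(\frac v{\beta m}\Big)\,dv. \tag{6}$$
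Put $q=\sup_{\delta>0}\limsup_tu_t(\delta)$. The integrands are bounded by $1$, so Fatou's lemma gives
$$\limsup_tu_t(M/m)\le(1-c)q\quad\text{for every }m.$$
Since $M/m$ can be arbitrarily small, $q\le(1-c)q$. Hence $q=0$. ■

GR's corollary on exit times also follows from Lemma 5; the Appendix has the details.

**Corollary A** *If $B\le0$ and $0<\eta\le1$, then $E_z\tau=\infty$ for every $z\in N(\eta)$.*

## 3 Asymptotic Stability

### 3.1 The Rate of Convergence

Inequality (6) also determines the typical distance from equilibrium.

**Theorem 7** *Let $B\le0$. For every initial state there are $M,\theta>0$ such that*
$$\Pr[\|\Phi_t\|>r/t]\le(4M/r)^\theta\quad\text{for all }t\ge1,\ r>0.$$
*If $x_0\ne0$, then also $\Pr[\|\Phi_t\|\le r/t]\le r$ whenever $t>r/|x_0|$.*

**Proof:** Keep $M$ and $c$ from (5). Choose $\theta\in(0,1)$ with $\int_0^{1-c}(4M\beta/v)^\theta dv\le1$. This is possible because the integral tends to $1-c$ as $\theta\downarrow0$.

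We show by induction on $t$ that $u_t(\delta)\le(4M/(t\delta))^\theta$ for all $\delta>0$. This is trivial if $t\delta\le4M$ or $\delta\ge M$, which covers $t\le4$. Otherwise let $m=\lceil M/\delta\rceil$, so that $m\le2M/\delta<t/2$. By (6) and the induction hypothesis,
$$u_t(\delta)\le\int_0^{1-c}\Big(\frac{4M\beta m}{(t-m)v}\Big)^\theta dv\le\Big(\frac m{t-m}\Big)^\theta\le\Big(\frac{4M}{t\delta}\Big)^\theta.$$

For the second assertion, the event requires one of the first $t$ trial actions to lie in $[-r/t,r/t]$. Each does so with probability at most $r/t$. ■

### 3.2 The Threshold

A sharp boundary between instability and almost sure convergence was found by Gale and Rosenthal (2001). The method of Section 2.2 recovers it and covers the boundary point itself.

**Theorem 8** *(i) The conclusion of Theorem 2 holds for $B=B_0$. (ii) If $B_0<B\le0$, then $\Phi_t\to0$ almost surely from every initial state.*

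**Proof:** Let $0<\theta<1$, $8\beta\eta\le1$ and $z\in N(\eta)$. The interval $I$ differs from the interval with endpoints $x$ and $-ax$ by a set of length $2|B|\gamma D$. Both intervals lie within $O(\eta)$ of zero. Therefore
$$E_z|X_1|^\theta-|x|^\theta=\frac12\int_I(|u|^\theta-|x|^\theta)\,du=\kappa_\theta|x|^{1+\theta}+O(\eta^\theta D), \tag{7}$$
where $\kappa_\theta=\frac12\int_{-a}^1(|v|^\theta-1)\,dv$ and the implied constant is independent of $z$ and $\eta$. We have $\kappa_\theta>\theta\kappa$, because $e^w-1>w$ for $w\ne0$. Also $\kappa_\theta/\theta\to\kappa$ as $\theta\downarrow0$.

(i) Here $\kappa=0<\kappa_{1/2}$. Put $A=(C_1+1)/\lambda$ and $U(z)=\ln(2/|x|)+2-|x|^{1/2}+AD$. By (2), (3) and (7), for $x\ne0$ and small $\eta$,
$$E_zU(\Phi_1)-U(z)\le-\kappa_{1/2}|x|^{3/2}-D+O(\eta^{1/2}D+x^2+D^2)\le-\tfrac12\kappa_{1/2}|x|^{3/2}.$$
Finish as in Theorem 2, with $\sum|X_s|^{3/2}$ in place of $\sum|X_s|$.

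(ii) Here $\kappa<0$, so we can fix $\theta$ with $\kappa_\theta<0$. Put $V(z)=|x|^\theta+D$. By (2) and (7), for small $\eta$,
$$E_zV(\Phi_1)-V(z)\le\kappa_\theta|x|^{1+\theta}-\lambda D+O(\eta^\theta D+x^2+D^2)\le0.$$
Thus $V(\Phi_{t\wedge\tau})$ is a nonnegative supermartingale and converges. Since $V\ge\eta$ outside $N(\eta)$, we get $P_z(\tau<\infty)\le V(z)/\eta$. So, from any $z$ in the plane, $V(\Phi_t)$ fails to converge with probability at most $\min\{1,V(z)/\eta\}$.

By the Markov property, that probability is also at most $E_z\min\{1,V(\Phi_s)/\eta\}$ for every $s$. Theorem 4 shows that this bound tends to zero, and that the limit of $V(\Phi_t)$ is zero. ■

## 4 Discussion

### 4.1 Comparison of the Proofs

GR's proof of convergence in probability uses their instability theorem and its three lemmas, four further lemmas classifying the chain, and eight results from Meyn and Tweedie (1993). The proof of Theorem 4 uses the invariance of $K$, Lemmas 5 and 6, Markov's inequality and Fatou's lemma. It never needs to know whether the chain is recurrent, which is why it works on both sides of $B_0$.

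GR's proof of instability observes the chain at successes. It bounds the distribution of each jump in three regions of the plane and then compares a product of dependent factors with an independent one. In Theorem 2, the term $AD$ replaces all of these steps.

GR's variants with payoff shocks or shrinking search windows, and their convergence theorem for $0<B<1$, are not treated here.

### 4.2 Related Literature

Several ingredients come from GR. The invariant strip is that of their Lemmas 13 and 14, and the mean logarithm behind $\kappa$ appears in their Lemma 4. Lemma 5 and Corollary A above are streamlined forms of the waiting-time calculation in their Lemma 22.

The closest later work is their addendum, Gale and Rosenthal (2001). It separates, for almost all parameter values, a region of almost sure convergence from a region of weak convergence only. I have had access only to its abstract, so the comparison in Section 4.1 is with the original paper, and I claim no priority for the parameter ranges in Theorems 2, 4 and 8. I know of no earlier proof along the present lines and no earlier statement of Theorem 7.

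The general techniques are classical. Drift arguments of the kind used in Theorem 2 and Lemma 6 go back to Foster (1953) and Lamperti (1960). Correcting a Lyapunov function to absorb a fast variable is the perturbed Lyapunov function method; see Kushner (1984). Step 2 of Theorem 4 is a version, for an absorbing point, of the lower-bound technique descended from Doeblin's argument; see Lasota and Yorke (1994) and Szarek (2006). What makes it apply here is that the constant $c$ in (5) is the same at every scale.

Concentration near a point where the jump rate vanishes is also the mechanism of subrecoil laser cooling; see Bardou, Bouchaud, Aspect and Cohen-Tannoudji (2002). No result from any of these works is used in the proofs.

## Appendix

**Proof of Lemma 3**

Let $h=|x-By'|$. Since $|B|\le\beta$, (1) gives $h\le\beta(|x|+D)\le4\beta\eta\le\frac12$. The interval $I$ has length $2h$ and an endpoint at $x$, so it lies in $[x-1,x+1]$. Hence $X_1$ has density $\frac12$ on $I$, and its remaining mass is at $x$. In particular,
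$$E_z|X_1-x|=\frac12\int_0^{2h}u\,du=h^2,$$
and (2) follows from (1).

For (3), let $g(s)$ be the integral of $\frac12\ln|v|$ over the unoriented interval with endpoints $1$ and $s$. Substituting $u=xv$ gives
$$E_z\ln|X_1|-\ln|x|=|x|\,g(s),\qquad s=\frac{2By'}x-1.$$
The function $g$ is bounded below by $-1$ and is differentiable at $-a$, where it equals $\kappa$. So there is $C'\ge0$, depending only on $B$, such that $g(s)\ge\kappa-C'|s+a|$ for all real $s$. Finally,
$$|x|\,|s+a|=2|B|\,|y'-x|\le2|B|D.$$
Take $C_1=2|B|C'$. ■

**Proof of Lemma 5**

We have $P_z(T>n)=\prod_{j=1}^n(1-p_j)$, where $p_j=\min\{\frac12,|x-By_j|\}$. By (4), $p_j\le\beta\|z\|$, which gives the first bound. Also $p_j\le\beta|x|+|B|R\gamma^j$, and $1-p\ge e^{-2p}$ for $0\le p\le\frac12$. This gives the second bound, with $c_0=e^{-2|B|R/\lambda}$. ■

**Proof of Lemma 6**

Start from $z\in K$ with $x\ne0$, and suppose that the first $j-1$ experiments fail. Then
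$$j\ge\frac R{\lambda|x|}\quad\Longrightarrow\quad\text{every point between $0$ and $x$ is a better response at date $j$.} \tag{8}$$
Indeed, (4) gives $xy_j\ge0$. Since $B\le0$, the endpoints $x$ and $2By_j-x$ then have opposite signs.

We claim that there is $c_1>0$, independent of $z$ and $\delta$, such that each $z\in K$ with $|x|>\delta$ has an integer $n=n(z)\ge1$ satisfying
$$P_z(\sigma\le n)\ge c_1\delta n. \tag{9}$$

*Case 1: $\delta<|x|\le1$.* Put $\ell=\lceil R/(\lambda|x|)\rceil$ and $n=2\ell$. Since $n|x|\le2(R/\lambda+1)$, Lemma 5 bounds $P_z(T>n)$ below by a positive constant. The interval between $0$ and $x$ lies in the search window $[x-1,x+1]$. So by (8), for each $j$ with $\ell<j\le2\ell$,
$$P_z(T=j,\ |X_j|\le\delta)\ge P_z(T>n)\,\delta/2.$$
Adding over these $n/2$ disjoint events gives (9).

*Case 2: $|x|>1$.* Put $\ell=\lceil2R/\lambda\rceil$ and $k=\lceil4L\rceil$. Call a *round* a run of $\ell$ failures followed by a step toward zero of length between $\frac14$ and $\frac12$. Each experiment fails with conditional probability at least $\frac12$. So by (8), a round has probability at least $2^{-\ell}/8$ from any state of $K$ with $|x|>1$.

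At most $k$ successive rounds bring $|X|$ into $(\frac12,1]$. From there, by (8) again, $\ell$ failures followed by a step into $[-\delta,\delta]$ have probability at least $2^{-\ell}\delta/2$. This gives (9) with the constant $n=(k+1)(\ell+1)$.

To finish, fix an integer $J$ and let $H=\sup_{z\in K}E_z(\sigma\wedge J)$, which is finite. The expectation is zero if $|x|\le\delta$. If $|x|>\delta$, the Markov property and (9) give
$$E_z(\sigma\wedge J)\le n+(1-c_1\delta n)H=H-n(c_1\delta H-1).$$
If $c_1\delta H>1$, then, since $n\ge1$, all these expectations are bounded away from their supremum $H$, which is impossible. Hence $H\le1/(c_1\delta)$. Let $J\to\infty$ and take $C=1/c_1$. ■

**Proof of Corollary A**

Choose $K$ to contain $z$. Failures keep the state in $N(\eta)$, so $\tau\ge T$. Summing the second bound of Lemma 5 over $n$ gives $E_z\tau\ge c_0/(2\beta|x|)$ throughout $N(\eta)\cap K$, with the value $\infty$ when $x=0$.

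If $x\ne0$, fix $j$ as in (8). With positive probability, the first success occurs at date $j$ and takes the chain to $(u,y_j)\in N(\eta)\cap K$ with $u$ between $0$ and $x$. Conditional on this event, $u$ is uniform on that interval. The remaining expected exit time is at least $c_0/(2\beta|u|)$, which has infinite mean. ■
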